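# The Best Possible Transformations for PALO Algorithms: A Square-Root Law for Satisficing Search on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** A PALO-algorithm [Gre93] uses samples to climb to an element that no transformation in a given set can improve by much. For satisficing search over $k$ experiments, Greiner observed in simulations that these local optima were as good as the near-global optima of the PAO system [GO91]. This note asks how much of that can be guaranteed by the *best possible* set of $N$ transformations, fixed before the distribution is known. On trees, for $k^6\le N\le 2^k$, the best guarantee is a factor $\Theta(\sqrt{k/\ln N})$ from the optimal cost. The lower bound needs only depth two and independent experiments, where PAO is efficient. On general search graphs, with correlated experiments and any polynomial $N\ge 8k^2$, the factor is $\Theta(\sqrt k)$. For a plain list of correlated experiments, no set of $2^{o(k)}$ transformations asymptotically improves the known factor 4 for moving one experiment. For a list of independent experiments, every $\epsilon$-local optimum under those moves is within $3.2k\epsilon$ of optimal, and for small $\epsilon$ no set of $N$ transformations guarantees $o(k\epsilon/\ln N)$.

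## 1 Introduction

With probability $1-\delta$, a PALO-algorithm makes only strictly improving moves and stops at an $\epsilon$-local optimum [Gre93, Definition 1]. The value of this promise depends on the transformation set $\mathcal T$, which the user supplies. Since the sample size per climb grows only logarithmically in the number of neighbors, one might hope to get near-optimal elements by designing a richer $\mathcal T$. We determine how far this can go for satisficing search [SK75, GJ92].

A *search graph* $G$ is a finite directed acyclic graph with a root and positive arc costs $c(x)$. A set $W$ of $k\ge2$ arcs are *experiments*, each ending at a leaf of its own. Every arc lies on a path from the root that ends in an experiment. A set of arcs is *rooted* if each of its arcs can be reached from the root within the set. For $H\subseteq W$, let $f(H)$ be the least cost of a rooted set containing $H$. This function is monotone and subadditive.

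A *strategy* $\Theta$ is a sequence of distinct arcs that contains $W$, ends with an experiment, and has every prefix rooted. A sample is the set $q\subseteq W$ of experiments that succeed. The cost $c(\Theta,q)$ is the total cost of $\Theta$ up to and including its first member of $q$, or of all of $\Theta$ if $q=\emptyset$. We also call accumulated cost *time*. Given a distribution $P$ of samples, write $C[\Theta]=E[c(\Theta,q)]$ and $C^*=\min_\Theta C[\Theta]$.

A transformation set has *size* $N$ if it gives every strategy at most $N$ neighbors. It may depend arbitrarily on the graph and its costs, but not on $P$.

**Definition 1** *A strategy $\Theta$ is an "$\epsilon$-local optimum" if $C[\Theta']\ge C[\Theta]-\epsilon$ for every neighbor $\Theta'$. It is a "local optimum" if this holds with $\epsilon=0$. The "best locality ratio" of $G$ is*

$$\rho(G,N)=\min_{\mathcal T\text{ of size }N}\ \sup_P\ \max_{\Theta\text{ a local optimum}}\ \frac{C[\Theta]}{C^*}.\qquad\Box$$

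A PALO-algorithm started at a local optimum must return it with probability at least $1-\delta$. Lower bounds on $\rho$ therefore apply to every PALO-algorithm, for every $\epsilon$ and any number of samples. Our upper bounds allow $\epsilon>0$, so they too apply to the output of every PALO-algorithm.

## 2 Trees

Our main result is that, for large $k$ and $k^6\le N\le2^k$,

$$\sup_{\text{trees }G\text{ with }k\text{ experiments}}\rho(G,N)=\Theta\!\left(\sqrt{k/\ln N}\right),\tag{1}$$

with absolute constants. Theorems 1 and 2, in Appendix A, prove the two directions. In particular, a constant ratio on all trees requires $2^{\Omega(k)}$ neighbors.

**The Hard Tree:** Let $b=\lceil\ln 3N\rceil$. The root has an experiment $x_0$ of cost 1 that always succeeds. It also has $h$ branches, one for each $a\in\{2,4,\dots,2^h\}$. Branch $a$ consists of

- one arc of cost $2/a$, called its *gate*; and
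- $a^2b$ experiments below the gate, each of cost $4/(a^2b)$.

In branch $a$, a hidden set of $ab$ experiments succeed independently with probability $2/(ab)$ each. The others never succeed. The initial strategy $\Theta_1$ begins with $x_0$, so it costs 1.

A strategy that knows the hidden sets costs $O(2^{-h})$. However, a neighbor of $\Theta_1$ can recover the price of a gate only by selecting more than $b$ hidden experiments without selecting many others. For suitable hidden sets, none of the $N$ neighbors does so. Using branches at all scales makes $x_0$ rarely needed, yet the total number of experiments is only $O(4^hb)$.

**The Matching Transformations:** Call a family $\mathcal F$ of subsets of $W$ an *$\alpha$-cover* if, for every $H\subseteq W$, there are weights $\beta_F\ge0$ with

$$\sum_{F\in\mathcal F:\,x\in F}\beta_F\ge1\ \ \text{for all }x\in H,\qquad \sum_{F\in\mathcal F}\beta_Ff(F)\le\alpha f(H).\tag{2}$$

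Taking $H$ to be a singleton shows that $\alpha\ge1$. For $F\in\mathcal F\cup\{W\}$ and $0\le j<k$, define $\tau_{j,F}(\Theta)$ as follows:

1. Follow $\Theta$ through its $j$th experiment.
2. Perform the unused arcs of a fixed cheapest rooted set containing $F$.
3. Continue with the unused arcs of $\Theta$.

The sequence is cut after its last experiment. Lemma 1 shows that these transformations have locality ratio at most $16\alpha$. Theorem 2 builds a small cover for any tree, by cutting its preorder into intervals and sampling arcs with probability inversely proportional to cost.

**Comments:** First, the lower bound uses independent experiments, while the upper bound allows any correlation. Correlation therefore changes the worst-case ratio on trees by at most a constant factor in the range of (1).

Second, probabilities 0 and 1 are only a convenience. For any $\epsilon>0$, a small enough perturbation puts them strictly between 0 and 1, keeps $\Theta_1$ an $\epsilon$-local optimum, and barely changes the ratio.

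Third, as in [Gre93], the initial strategy is part of the input. The lower bounds do not cover a learner that chooses its own starting point, or that invents transformations after seeing the data.

## 3 Other Search Graphs

Redundant graphs, which can reach an experiment by several paths, are a main motivation for hill-climbing, because computing their optimal strategies is intractable [Gre91]. Theorem 3 shows that *every* search graph has a set of $8k^2$ transformations whose $\epsilon$-local optima satisfy

$$C[\Theta]\le48\lceil\sqrt k\,\rceil\,C^*+2k\epsilon .$$

Theorem 4 shows that, with correlated experiments, no polynomial number of transformations improves the order $\sqrt k$. At polynomial sizes $N\ge k^6$, redundancy thus worsens the ratio (1) by a factor $\Theta(\sqrt{\ln k})$.

Covers also describe the best ratio graph by graph. Let $\alpha(G,M)$ be the least $\alpha$ for which $G$ has an $\alpha$-cover with at most $M$ sets. Geometrically, this measures how well $M$ of the points $\mathbf 1_H/f(H)$ can approximate the down-closed convex hull of all of them. Theorem 5 adds $O(k\ln k)$ experiments at the root to obtain a graph $G^+$, and proves that $\rho(G^+,\cdot)$ and $\alpha(G,\cdot)$ agree, up to constant factors in value and polynomial factors in size. To that precision, no transformations for $G^+$ do better than the $\tau_{j,F}$.

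## 4 The Doctor's Problem

In the simulations of [Gre93], all experiments leave the root, and a strategy is an ordering of them. We call such a graph a *list*. The transformations used there are the $(k-1)^2$ *insertions*, each of which moves one experiment to a new position.

Under any distribution, a local optimum for insertions costs at most $4C^*$ [MBMW05; HLW22, Theorem 2]. (Samples with no success add the same amount to every ordering, so they do not affect this bound.) Theorem 6 proves that beating 4 by any fixed amount takes $2^{\Omega(k)}$ transformations. Table 1 collects the results.

| Graphs | Experiments | Size $N$ | Best worst-case guarantee |
|---|---|---|---|
| lists | independent | at least $(k-1)^2$ | excess cost between $\Omega(k\epsilon/\ln N)$ and $3.2k\epsilon$, for small $\epsilon$ |
| lists | arbitrary | $(k-1)^2$ to $2^{o(k)}$ | ratio $4-o(1)$ |
| trees | independent or arbitrary | $k^6$ to $2^k$ | ratio $\Theta(\sqrt{k/\ln N})$ |
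| all | arbitrary | $8k^2$ to $k^{O(1)}$ | ratio $\Theta(\sqrt k)$ |

Table 1: What the best transformation set can guarantee

**Comparison to PAO:** Greiner found that, on his simulated list, PALO returned strategies as good as PAO's while using fewer samples. Theorem 7 gives a general reason to expect good strategies on lists of independent experiments: an $\epsilon$-local optimum for insertions is within $3.2k\epsilon$ of the global optimum.

Equation (1) shows that this fails as soon as the tree has depth two. On trees with independent experiments, an optimal strategy is computable in polynomial time [Smi89], and PAO comes within $\epsilon$ of it using polynomially many trials of each experiment [GO91]. Yet every PALO-algorithm with polynomially many transformations can be trapped at cost $\Omega(\sqrt{k/\ln k})\,C^*$.

**Comparison to Other Work:** The closest results, [MBMW05] and [HLW22], analyze one particular neighborhood on lists. Feige, Lovász and Tetali [FLT04] proved that beating 4 on lists is NP-hard. Our lower bounds need no complexity assumption, and they cover neighborhoods that are superpolynomial or hard to compute. Lower bounds on all neighborhoods go back to Savage, Weiner and Bagchi [SWB76], for exact solution of the traveling salesman problem. We know of no earlier tradeoff between neighborhood size and approximation ratio for satisficing search.

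Several tools are borrowed. Lemma 1 adapts the insertion argument of [MBMW05], and is a local-search counterpart of the greedy theorem of [HHL22]. Hidden random sets, matched by random sampling, give the $\sqrt{n/\ln n}$ oracle bounds of Svitkina and Fleischer [SF11] for other problems. The geometric estimate inside Theorem 3 is not new in order of magnitude: it follows, up to polynomial factors in size, from Barvinok's polytope approximations [Bar14], and is related to universal set cover [JLNRS05]. We include a short direct proof. Theorem 4 uses the polynomial set system of [KS64], and Theorem 6 uses Koopman's optimal allocation of random search effort [Koo57].

## A Proofs

**Theorem 1** *Let $k\ge2$, $N\ge1$ and $b=\lceil\ln3N\rceil$. There are a tree of depth at most two with $k$ experiments and a strategy $\Theta_1$ with the following property. For every $\mathcal T$ of size $N$, some distribution with independent experiments makes $\Theta_1$ a local optimum with*

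$$C[\Theta_1]\ge\tfrac1{21}\sqrt{k/b}\;C^*.$$

**Proof:** If $k<16b/3$, the factor is below 1, and experiments that never succeed will do. Otherwise, let $h\ge1$ be the largest integer with $\frac43b4^h\le k$, so that $2^h>\sqrt{3k/(16b)}$. The tree of Section 2 has $1+\frac43b(4^h-1)\le k$ experiments. Pad it at the root with experiments that never succeed.

To choose the hidden set of branch $a$, mark each of its experiments independently with probability $1/a$. Fix a neighbor of $\Theta_1$, and let $g_m$ count the marks among the first $m$ experiments that it performs in this branch. Since $1+(e-1)/a\le e^{2/a}$, the sequence $\exp(g_m-2m/a)$ is a nonnegative supermartingale starting at 1. By the maximal inequality,

$$g_m\le b+2m/a\quad\text{for all }m\tag{3}$$

fails with probability at most $e^{-b}\le1/(3N)$.

The total number of marks is binomial with integer mean $ab$, so it is at least $ab$ with probability at least $1/2$. Hence some marking has at least $ab$ marks and satisfies (3) for every neighbor. Keep exactly $ab$ of these marks as the hidden set.

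Let $p(x)$ be the success probability of arc $x$, with $p=0$ on gates. Multiplying (3) by $2/(ab)$ gives

$$g_m\cdot\frac2{ab}\le\frac2a+m\cdot\frac4{a^2b}.$$

The right side is the cost of the gate and the $m$ experiments. Suppose a neighbor $\Theta'$ performs $x_1,\dots,x_n$ before $x_0$. Summing over the branches shows that every partial sum of $c(x_j)-p(x_j)$ is nonnegative. With $R_j=\prod_{i=1}^j(1-p(x_i))$,

$$C[\Theta']-1=\sum_{j=1}^nR_{j-1}c(x_j)+R_n-1=\sum_{j=1}^nR_{j-1}\,[c(x_j)-p(x_j)]\ge0.$$

The last step is summation by parts, since the $R_j$ are nonnegative and nonincreasing. So $\Theta_1$ is a local optimum.

Now consider the strategy that visits branches $2^h,\dots,2$ in turn, performing only their gates and hidden experiments, and then performs $x_0$. Branch $a$ costs at most $6/a$, and it fails with probability at most $e^{-2}$. Therefore

$$C^*\le6\cdot2^{-h}\sum_{j\ge0}(2e^{-2})^j+e^{-2h}<9\cdot2^{-h}.$$

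Finally, $2^h/9>\frac1{21}\sqrt{k/b}$. $\Box$ (Theorem 1)

**Lemma 1** *If $\mathcal F$ is an $\alpha$-cover, then for every distribution, every $\epsilon$-local optimum under the at most $k(|\mathcal F|+1)$ transformations $\tau_{j,F}$ satisfies $C[\Theta]\le16\alpha C^*+2k\epsilon$.*

**Proof:** Let $\Theta^*$ be optimal, and put $X=c(\Theta,q)$ and $Y=c(\Theta^*,q)$. Say that $F$ *settles* $q$ if $F\cap q\ne\emptyset$ or $F=W$. We claim that, for all $t\ge0$ and $F\in\mathcal F\cup\{W\}$,

$$E\big[(X-t)_+\,\mathbf 1\{F\text{ settles }q\}\big]\le f(F)\Pr[X>t]+\epsilon.\tag{4}$$

This is trivial if $\Theta$ is finished by time $t$. Otherwise, let $j<k$ be the number of experiments it has completed by then, and apply $\tau_{j,F}$. Samples with $X\le t$ keep their cost. Any other sample now costs at most $X+f(F)$, and at most $t+f(F)$ if $F$ settles it. The expected saving is at most $\epsilon$, which gives (4).

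For $i\in\mathbb Z$, let $H_i$ be the set of experiments that $\Theta^*$ completes at a time in $(2^{i-1},2^i]$. Then $f(H_i)\le2^i$. For the last nonempty $H_i$ we also have $f(W)\le2^i$; cover this set by putting weight 1 on $W$.

Cover every other nonempty $H_i$ by weights of least cost in (2), ignoring the empty set. Each set of positive weight then contains an experiment of $H_i$ that is covered with total weight exactly 1. So these weights sum to at most $|H_i|$, and all the weights together sum to at most $k$.

Put $t_i=4\alpha2^i$. If $Y\in(2^{i-1},2^i]$, then $t_i<8\alpha Y$, and the sets that settle $q$ have total weight at least 1 in the cover of $H_i$. Summing (4) with these weights and thresholds gives

$$E[(X-8\alpha Y)_+]\le\sum_i\alpha2^i\Pr[X>t_i]+k\epsilon\le\tfrac12E[X]+k\epsilon,$$

because $\alpha2^i=(t_i-t_{i-1})/2$. The left side is at least $E[X]-8\alpha E[Y]$. $\Box$ (Lemma 1)

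**Theorem 2** *For every integer $a\ge1$, every tree with $k$ experiments has a transformation set of size at most $65k^5e^{k/a^2}$ whose $\epsilon$-local optima satisfy $C[\Theta]\le224a\,C^*+2k\epsilon$ under every distribution.*

**Proof:** By Lemma 1, it suffices to find a $14a$-cover with at most $64k^4e^{k/a^2}$ sets. Merge each chain of non-branching arcs into one arc, adding the costs. This preserves $f$ and leaves at most $2k$ arcs, which we number in preorder. Let $\ell=\lfloor2k/a\rfloor$. Let $I_u$ consist of the next $\ell$ arcs after $u$, or all later arcs if there are fewer.

*Covering the cheap subsets of an interval.* Fix $u$ and a budget $B\in\{j\,c(x):x\in I_u,\ 1\le j\le\ell\}$. We claim that there is a list of at most $3\ell e^{k/a^2}$ subsets of $I_u$, each of cost at most $3aB$, such that every $D\subseteq I_u$ with $c(D)\le B$ lies inside one of them.

Put $\theta=aB/\ell$. Form $U\subseteq I_u$ by including each arc $x$ independently with probability $\min(1,\theta/c(x))$. Since $\ln y\le y/e$, this probability is at least $\exp(-c(x)/(e\theta))$. Hence

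$$\Pr[D\subseteq U]\ge e^{-\ell/(ea)}\ge e^{-k/a^2}.$$

The cost $c(U\setminus D)$ is independent of this event and has mean at most $\ell\theta=aB$. By Markov's inequality, with probability at least $\frac12e^{-k/a^2}$ we have both $D\subseteq U$ and $c(U)\le B+2aB\le3aB$.

Take $\lceil2\ell e^{k/a^2}\rceil$ independent draws, and discard those that cost more than $3aB$. A given $D$ is missed with probability at most $e^{-\ell}$. There are at most $2^\ell$ choices of $D$, which proves the claim.

*The family.* Let $\mathrm{path}(u)$ be the path from the root through $u$. Let $U$ be empty or belong to one of the lists for $u$. Put into $\mathcal F$ the set $F(u,U)$ of experiments whose whole root path lies in $\mathrm{path}(u)\cup U$. Then

$$f(F(u,U))\le c(\mathrm{path}(u))+c(U),\qquad|\mathcal F|\le2k\,(1+3\ell^3e^{k/a^2})\le64k^4e^{k/a^2}.$$

*The family is a cover.* Given a nonempty $H$, let $A$ be the union of its root paths, and let $S=c(A)=f(H)$. Cut $A$ into pieces in preorder. A piece consists of the first unassigned arc $u$, followed by the longest run $D$ of subsequent arcs of $A$ with $D\subseteq I_u$ and $c(D)\le S/a$.

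If the next piece starts at $u'$, then either $u'-u>2k/a$ or $c(D\cup\{u'\})>S/a$. The differences $u'-u$ sum to less than $2k$, and the sets $D\cup\{u'\}$ are disjoint. So each alternative occurs fewer than $a$ times, and there are at most $2a$ pieces.

If $D=\emptyset$, take $U=\emptyset$. Otherwise, rounding $c(D)$ up to a multiple of its largest arc cost gives a permitted budget $B\le2c(D)$. The list for this budget contains some $U\supseteq D$ with $c(U)\le6S$. In either case $f(F(u,U))\le7S$, as $\mathrm{path}(u)\subseteq A$.

Moreover, $F(u,U)$ contains every experiment $x$ of the piece. An ancestor of $x$ numbered at least $u$ lies in the piece. An ancestor numbered below $u$ lies on $\mathrm{path}(u)$, because its subtree is a preorder interval that contains $x$, and hence $u$. Giving weight 1 to each piece's set covers $H$ at cost at most $14aS$. $\Box$ (Theorem 2)

For large $k$ and $N\ge k^6$, we have $65k^5N^{1/7}\le N$. Taking $a=\lceil\sqrt{7k/\ln N}\,\rceil$ therefore completes the proof of (1).

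**Theorem 3** *For every integer $a\ge1$, every search graph has a transformation set of size at most $k\big(k+2+a(ea)^{\lceil k/a^2\rceil}\big)$ whose $\epsilon$-local optima satisfy $C[\Theta]\le48a\,C^*+2k\epsilon$ under every distribution. For $a=\lceil\sqrt k\,\rceil$, the size is at most $8k^2$.*

**Proof:** Let $K\subset\mathbb R^W$ be the convex hull of the points $\mathbf 1_H/f(H)$, $H\neq\emptyset$. Choose $z\in K$ to maximize $\sum_x\ln z_x$. Its coordinates are positive. Differentiating toward $\mathbf 1_H/f(H)$ gives

$$\sum_{x\in H}\frac1{f(H)\,z_x}\le k.\tag{5}$$

By Carathéodory's theorem, $z$ is a convex combination $\sum_F\mu_F\mathbf 1_F/f(F)$ over at most $k+1$ sets. Put these sets into $\mathcal F$.

Next, let $s=\lceil k/a^2\rceil$, and split $W$ into $a$ blocks of at most $as$ experiments. Add to $\mathcal F$ every subset of a block with at most $s$ elements. This adds at most $a(ea)^s$ sets.

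Given $H$, the weights $\beta_F=af(H)\mu_F/f(F)$ cost $af(H)$ and cover every $x$ with $af(H)z_x\ge1$. By (5), at most $k/a$ elements of $H$ remain. They split into at most $a+k/(as)\le2a$ of the added sets, each with $f$-value at most $f(H)$. So $\mathcal F$ is a $3a$-cover, and Lemma 1 applies. The last claim follows from $\lceil\sqrt k\,\rceil^2\le2k$. $\Box$ (Theorem 3)

**Lemma 2** *Let $\Theta$ begin with an experiment $x_0$ that leaves the root and costs $L$. Let $w$ be a probability distribution on the other experiments. Suppose that, in every neighbor of $\Theta$ and for every $t$, the experiments completed by time $t$ have $w$-mass at most $t/(2L)$. Then $\Theta$ is a local optimum, of cost $L$, for the samples $q=\{x_0,x\}$ with $x\sim w$.*

**Proof:** A neighbor that starts $x_0$ at time $u$ has expected cost at least

$$\int_0^u\Big(1-\frac t{2L}\Big)_+dt+L\Big(1-\frac u{2L}\Big)_+ .$$

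This equals $L+\frac u2\big(1-\frac u{2L}\big)$ for $u\le2L$, and equals $L$ for larger $u$. $\Box$ (Lemma 2)

**Theorem 4** *Let $p$ be prime, $1\le d<p$, and $k\ge p^2+1$. Some search graph with $k$ experiments and $O(p^{d+2}+k)$ arcs has $\rho(G,N)\ge p/(4d)$ for all $N<p^d$. Hence, for each fixed $D$, graphs of polynomial size can force $\rho(G,k^D)=\Omega(\sqrt k)$.*

**Proof:** Create a node for each point of $\mathbb F_p^2$, with an experiment of cost $1/(2p)$ below it. For each polynomial $g$ of degree at most $d$, create a node joined to the root by a gate of cost 1. Join this node to each point $(y,g(y))$ by an arc of cost $1/(2p)$. At the root, add $x_0$ with cost $L=p/(2d)$, and pad to $k$ experiments.

Fix $\mathcal T$ and a strategy that begins with $x_0$. The first $p$ gates of all its neighbors involve at most $Np<p^{d+1}$ polynomials. Choose $g$ outside these, and let $w$ be uniform on the $p$ experiments at its points.

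By time $t<p$, a neighbor has completed at most $t$ gates. Each belongs to a polynomial other than $g$, and so reaches at most $d$ points of $g$. The completed mass is therefore at most $td/p=t/(2L)$. For $t\ge p$ this bound is trivial. Lemma 2 gives a local optimum of cost $L$, while using the gate of $g$ shows that $C^*\le2$.

For the last claim, take a prime $p=\Theta(\sqrt k)$ with $p^2<k$, and a fixed integer $d>2D$. $\Box$ (Theorem 4)

**Theorem 5** *Given $G$, form $G^+$ by adding, at the root, one experiment of cost $2^jf(\{x\})$ for each $x\in W$ and each integer $0\le j\le2\log_2k$. Let $m$ be the number added. For all $N\ge1$ and $M\ge k$,*

$$\rho(G^+,N)\ge\tfrac14\,\alpha\big(G,(mN+1)k\big),\qquad\rho\big(G^+,(k+m)(M+m+1)\big)\le16\,\alpha(G,M).$$

**Proof:** Adding the $m$ new singletons to an $\alpha$-cover of $G$ gives an $\alpha$-cover of $G^+$. Lemma 1 then yields the second inequality.

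For the first, put $A=\alpha(G,(mN+1)k)$. The singletons show that $A\le k$, and we may assume $A>4$. Fix $\mathcal T$ of size $N$. For each new experiment, fix one strategy that begins with it. Let $\mathcal F$ contain the singletons of $W$, together with the nonempty intersections of $W$ with prefixes of the neighbors of these strategies.

As $|\mathcal F|\le(mN+1)k$, there is a nonempty $H\subseteq W$ whose cheapest fractional cover by $\mathcal F$ costs at least $Af(H)$. Linear programming duality, followed by normalization, gives a probability distribution $w$ on $H$ with

$$w(F)\le\frac{f(F)}{Af(H)}\quad\text{for all }F\in\mathcal F.$$

Let $x\in H$ maximize $f(\{x\})$. Then $Af(H)/2$ lies between $f(\{x\})$ and $k^2f(\{x\})$. So some new experiment $x_0$ has cost $L\in(Af(H)/4,\,Af(H)/2]$.

Consider any neighbor of the strategy fixed for $x_0$. The members of $W$ it completes by time $t$ form a set $F\in\mathcal F\cup\{\emptyset\}$ with $f(F)\le t$, so $w(F)\le t/(2L)$. Lemma 2 gives a local optimum of cost $L$, whereas $C^*\le f(H)$. $\Box$ (Theorem 5)

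**Theorem 6** *For every $\eta>0$ there is a $\gamma>0$ such that, for all large $k$, the list $G$ of $k$ unit-cost experiments has $\rho(G,N)\ge4-\eta$ whenever $N\le2^{\gamma k}$.*

**Proof:** Fix $\zeta\in(0,1/2)$ and a large integer $J$. Put $B=\lceil2e/\zeta\rceil$. Choose an integer $D$ so large that $\kappa=JD(1+B)$ satisfies $4\kappa e^{-D}\le1$. For $k\ge\kappa$, set

$$s=\lfloor k/\kappa\rfloor,\qquad n=Ds,\qquad h=\frac1{(1-\zeta)s},\qquad\gamma=\frac\zeta{3\kappa}.$$

Then $k\le2\kappa s$ and $N<2^{\zeta s}$.

*The distribution.* Each type $v=1,\dots,J$ has $n$ *ordinary* experiments and $Bn$ *pool* experiments. Its pool contains a hidden set $Z_v$ of size $s$. A sample first draws a type $v$ with probability $\pi_v=v^{-2}/\nu$, where $\nu=\sum_{v\le J}v^{-2}<2$. Each ordinary experiment of that type succeeds independently with probability $1-e^{-h}$. If at least one does, an independently chosen uniform member of $Z_v$ also succeeds. Nothing else succeeds.

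Let $\Theta_1$ perform the ordinary experiments first, sorted by decreasing $\pi_ve^{-hj}$ for the $j$th one of type $v$. The probability that it has found no success by time $t\le k$ is

$$\Psi(t)=\min\Big\{\sum_v\pi_ve^{-h\min(m_v,n)}:\ m_v\in\mathbb Z_{\ge0},\ \sum_vm_v\le t\Big\}.$$

Indeed, the successive decrements of each summand decrease, and $\Theta_1$ takes the largest decrements first. Note that $\Theta_1$ does not depend on the hidden sets.

*Local optimality.* Fix $\mathcal T$, a type $v$, and a neighbor of $\Theta_1$. A uniformly random $Z_v$ has at least $j=\lceil\zeta s\rceil$ members among the neighbor's first $n$ pool experiments of type $v$ with probability at most

$$\binom sjB^{-j}\le2^{-\zeta s}.$$

So each $Z_v$ can be fixed so that this happens for no neighbor.

Suppose a prefix of a neighbor contains $m'$ ordinary and $m''$ pool experiments of type $v$, with $g$ of the latter hidden. Given type $v$, the prefix fails with probability at least

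$$\max\{e^{-hn},\ e^{-hm'}(1-g/s)\}\ \ge\ e^{-h\min(m'+m'',\,n)}.$$

For $m''\ge n$, this follows from the first term. For $m''<n$, we have $g\le\zeta s$, and so $1-g/s\ge e^{-hg}\ge e^{-hm''}$. Thus every neighbor has failure probability at least $\Psi(t)$ at every time $t$. Integrating over $[0,k]$ shows that $\Theta_1$ is a local optimum.

*The ratio.* Performing $Z_1,\dots,Z_J$ first gives

$$C^*\le s\sum_vv\pi_v+ke^{-hn}\le\frac s\nu(\ln J+2).$$

For $u\in[1,J]$, define

$$\psi_u(v)=\min_{y\ge0}\Big(\frac{e^{-y}}{v^2}+\frac y{u^2}\Big)=\begin{cases}u^{-2}\,(1+2\ln(u/v))&v\le u,\\ v^{-2}&v>u.\end{cases}$$

This function decreases in $v$. At time $t=2u/h$, the exponents $h\min(m_v,n)$ sum to at most $2u$. Hence

$$\nu\,\Psi(2u/h)\ge\int_1^J\psi_u(v)\,dv-\frac2u=\frac2u-\frac{3+2\ln u}{u^2}-\frac1J .$$

Since $2J/h\le k$, integrating over $u\in[1,J]$ gives

$$C[\Theta_1]=\int_0^k\Psi(t)\,dt\ge\frac2{h\nu}(2\ln J-6).$$

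The ratio is therefore at least $4(1-\zeta)(\ln J-3)/(\ln J+2)$. Take $\zeta$ small and $J$ large. $\Box$ (Theorem 6)

**Theorem 7** *Consider lists of $k$ independent experiments.*

1. *For any costs, every $\epsilon$-local optimum under insertions has $C[\Theta]\le C^*+\frac{2e}{e-1}k\epsilon\le C^*+3.2k\epsilon$.*
2. *For unit costs, every $\mathcal T$ of size $N$, and every sufficiently small $\epsilon>0$, some success probabilities yield an $\epsilon$-local optimum with $C[\Theta]\ge C^*+\lfloor k/2\rfloor\epsilon/(2\lceil\log_23N\rceil)$.*

**Proof:** For Part 1, number the experiments in the order of $\Theta$, with costs $c_i$ and success probabilities $p_i$. Let $g_i\ge0$ be the largest saving from reinserting experiment $i$, possibly in its current place. We prove

$$C[\Theta]-C^*\le\frac{2e}{e-1}\sum_ig_i.$$

By continuity we may assume $0<p_i<1$.

Put $r_i=c_i/p_i$ and $R_j=\prod_{i\le j}(1-p_i)$. Then $C[\Theta]=\sum_ir_ip_iR_{i-1}$ is the expected $r$-value of the first success, counted as 0 if there is none. Sorting by increasing $r$ minimizes this value on every sample. Let $z_i(t)$ be the sum of $p_j$ over $j>i$ with $r_j\le t$. A union bound over later successes gives

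$$C[\Theta]-C^*\le\int_0^\infty\sum_{i:\,r_i>t}p_iR_{i-1}\min(1,z_i(t))\,dt.\tag{6}$$

Define $V_j(t)=\sum_{i\le j}c_iR_{i-1}+tR_j$ for $0\le j\le k$, and note that $V_{i-1}(r_i)=V_i(r_i)$. Moving experiment $i$ changes the first success only when $i$ succeeds. Conditioning on that event shows that moving $i$ to just after position $j$ saves $p_i[V_i(r_i)-V_j(r_i)]$ if $j<i$, and saves $1/(1-p_i)$ times that expression if $j>i$. As $g_i\ge0$,

$$V_i(r_i)-V_j(r_i)\le g_i/p_i\quad\text{for all }j.\tag{7}$$

Lay out consecutive intervals $I_1,\dots,I_k$ of lengths $p_1,\dots,p_k$. Interpolate $R_j$ and $V_j(t)$ linearly between their endpoints, obtaining $R(y)$ and $V(y,t)=V(y,0)+tR(y)$. Set $r(y)=r_i$ on $I_i$. Let $\sigma$ be the measure-preserving map that rearranges the intervals by increasing $r$.

For $y\in I_i$, (7) gives $V(y,r_i)-V(\sigma y,r_i)\le g_i/p_i$. On integrating, the terms $V(\cdot,0)$ cancel. Writing $B_t=\{y:r(y)>t\}$, we obtain

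$$\sum_ig_i\ge\int r(y)\,[R(y)-R(\sigma y)]\,dy=\int_0^\infty\Big(\int_{B_t}R-\int_{\sigma B_t}R\Big)dt.\tag{8}$$

The set $\sigma B_t$ is a final segment. The same segment results from shifting each $I_i\subseteq B_t$ to the right by $z_i(t)$. On $I_i$ we have $R'=-R_{i-1}\le-R$, so $R(y+z)\le e^{-z}R(y)$. Also $\int_{I_i}R\ge p_iR_{i-1}/2$. The last integrand in (8) is therefore at least

$$\frac12\sum_{i:\,r_i>t}p_iR_{i-1}\big(1-e^{-z_i(t)}\big).$$

Since $1-e^{-z}\ge(1-1/e)\min(1,z)$, comparison with (6) proves Part 1.

For Part 2, let $\Theta$ be the order $1,\dots,k$. Put $b=\lceil\log_23N\rceil$, and form the $m=\lfloor k/2\rfloor$ pairs $(2j-1,2j)$. Choose a uniformly random set $J$ of pairs. A given collection of at least $b$ pairs lies inside $J$ with probability at most $1/(3N)$, while $|J|\ge m/2$ with probability at least $1/2$. So we can fix $J$ with $|J|\ge m/2$ such that no neighbor of $\Theta$ arises solely by swapping $b$ or more pairs of $J$.

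Start with probabilities $1>p_1\ge\dots\ge p_k>0$, with equality exactly within the pairs of $J$. The optimal orders are then precisely those that swap a subset of $J$. Going from left to right, raise $p_{2j}$ by $\epsilon/(bR_{2j-2})$ for each pair in $J$.

Swapping such a pair now saves $R_{2j-2}(p_{2j}-p_{2j-1})=\epsilon/b$, and these savings add. For small $\epsilon$, all other orders still cost more than $\Theta$. Every neighbor thus saves strictly less than $\epsilon$, while swapping all of $J$ saves at least $m\epsilon/(2b)$. $\Box$ (Theorem 7)

An insertion cannot swap two disjoint pairs. For insertions we may therefore take $J$ to be all pairs and $b=2$, which shows that the order $k\epsilon$ in Part 1 is attained.

**Further Extensions:** Two questions remain open. First, for general graphs and $k^6\le N\le2^k$, Theorems 1 and 3 place the worst ratio between $\Omega(\sqrt u)$ and $O(\sqrt{u\ln2u})$, where $u=k/\ln N$. Theorem 4 shows that the upper bound is right for polynomial $N$, but we do not know whether it is right throughout. Second, Theorem 3 only proves that good transformations exist. We do not give an efficient way to construct them for general graphs.
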